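\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\fc}{\mathord{\triangledown}}
\newcommand{\ns}{\mathord{\triangleright}}
\newcommand{\invfc}{\mathord{\vartriangle}}
\newcommand{\invns}{\mathord{\triangleleft}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\nav}{\mathit{nav}}
\newcommand{\cmp}{\mathrel{\#_i}}

\title{Counting Along Trails in Trees:\\
A Short Proof of the Exponential Bound\\ for Cycle-Free Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The counting tree logic of B\'arcenas, Genev\`es, Laya\"ida and Schmitt describes finite trees by means of fixpoints, converse modalities, and bounds on the number of nodes reached along a regular path. Its formulas are cycle-free, and counting does not occur under a fixpoint or under another counting operator. We give a short, self-contained proof that satisfiability of such a formula $\phi$ is decidable in time $2^{O(|\phi|)}$, with constants written in binary. The product of the formula with a tree is an acyclic graph. Local equations therefore determine both where subformulas are true and which nodes are counted, and a bottom-up search finds a tree on which these equations can be solved. We also bound the running time in terms of the lean of $\phi$. This bound has a factor that depends on the counting constants, and we show that the factor cannot be dropped unless the Exponential Time Hypothesis fails.
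\end{abstract}

\section{Introduction}

Queries and schemas for XML often limit how many nodes of some kind may appear in a region of a document. The XPath expression
\begin{verbatim}
  self::book[count(descendant::figure) > 1000]
\end{verbatim}
is an example. The property is regular, but spelling it out without a counting operator takes one subformula for each figure. An exponential decision procedure applied to that expansion is doubly exponential in the length of the original expression.

B\'arcenas, Genev\`es, Laya\"ida and Schmitt \cite{BGLS10} proposed a logic in which such constraints are primitive, along paths that may be recursive and may go in all directions. Their main result is that satisfiability can be tested in time singly exponential in the size of the formula. Their algorithm enumerates candidate trees and checks the counting constraints on finished ones. Its completeness rests on a pumping argument, which has to preserve every path that crosses the removed part of a tree.

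\paragraph{Contributions}
We give a direct proof of this result for the whole logic of \cite{BGLS10}, that is, for cycle-free formulas with no counting under fixpoints or under counting. The proof reads one acyclic graph in two directions. Going against its edges computes where each subformula is true. Going along its edges computes where each path arrives. What remains is to add up, from the leaves to the root, the nodes at which both happen. We need no pumping, entailment relations, finite-unfolding lemma or two-way automata. The only property of fixpoints that we use is that they are equivalent to their unfoldings.

The running time is
\[
(2^{n}\cdot K\cdot|\phi|)^{O(1)}\;\le\;2^{O(|\phi|)},\qquad K=\prod_{i}(k_i+2),
\]
where the $k_i$ are the counting constants, written in binary, and $n$ is the size of the lean, which counts modal subformulas, propositions and counting operators. Theorem~4.11 of \cite{BGLS10} is worded as a bound $2^{O(n)}$, and its proof sketch allows a further factor polynomial in the largest constant. We do not prove that wording for unbounded constants. The lean ignores the constants, and we show that such a bound would contradict the Exponential Time Hypothesis. The bound in the size of the formula, which is the result announced in \cite{BGLS10}, is proved in full.

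\paragraph{Outline}
Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:algo} gives the algorithm with its soundness, completeness and complexity. Section~\ref{sec:related} discusses earlier work and the origin of the ingredients, and Section~\ref{sec:conclusion} concludes.

\section{Counting Tree Logic}\label{sec:logic}

All notions in this section are those of \cite{BGLS10}.

\subsection{Trees}

Trees are finite and binary, and each node carries exactly one label from an infinite set of \emph{propositions}. A node has at most one $\fc$-child and at most one $\ns$-child, which encode the first child and the next sibling in an unranked tree. The \emph{modalities} are $M=\{\fc,\ns,\invfc,\invns\}$. The first two are \emph{forward}, and the \emph{backward} ones $\invfc,\invns$ are their respective converses. We write $\overline m$ for the converse of $m$, and call a word $m\overline m$ a \emph{reversal}.

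For a node $v$ and a word $\rho\in M^*$, there is at most one node reached from $v$ by following $\rho$. We denote it by $v\rho$. In particular $v\epsilon=v$.

\subsection{Trails}

A \emph{trail} $\alpha$ is a regular expression over $M$ of the following form, where the comma is concatenation:
\[
\alpha ::= \beta \;\mid\; \beta^\star \;\mid\; \beta^\star,\alpha
\qquad\qquad
\beta ::= m \;\mid\; \beta,\beta \;\mid\; (\beta|\beta).
\]
We write $\rho\in\alpha$ when the word $\rho$ matches $\alpha$. The words matching a star-free trail $\beta$ are nonempty.

\subsection{Syntax and Semantics of Logical Formulas}

Literals $\lambda$, counting-free formulas $\psi$ and formulas $\phi$ are given by
\begin{align*}
\lambda &::= \top \mid \neg\top \mid p \mid \neg p \mid \neg\dia{m}\top\\
\psi &::= \lambda \mid x \mid \psi\vee\psi \mid \psi\wedge\psi \mid \dia{m}\psi \mid \mu x.\psi\\
\phi &::= \psi \mid \phi\vee\phi \mid \phi\wedge\phi \mid \dia{m}\phi \mid \dia{\alpha}_{\# k}\psi,
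\end{align*}
where $\#$ is $\le$ or $>$, and $k\in\mathbb N$. The size $|\phi|$ is the length of $\phi$ with its constants in binary.

Literals and Boolean connectives have their usual meaning. We have $v\models\dia{m}\phi$ when $vm$ exists and $vm\models\phi$, and
\[
v\models\dia{\alpha}_{\# k}\psi
\quad\text{iff}\quad
\bigl|\{v\rho : \rho\in\alpha,\ v\rho\text{ exists},\ v\rho\models\psi\}\bigr|\mathrel{\#}k .
\]
Thus a node reached in several ways is counted once. The formula $\mu x.\psi$ denotes the least fixpoint of the monotone map on sets of nodes defined by $\psi$. It is therefore equivalent to its \emph{unfolding} $\psi[\mu x.\psi/x]$. A closed formula is \emph{satisfiable} if it holds at some node of some tree.

\subsection{Cycle-Freeness}

The logic admits only \emph{cycle-free} formulas \cite{GLS07,BGLS10}. These have the following properties.
\begin{enumerate}
\item[(F1)] A modality separates each occurrence of a variable from its binder.
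\item[(F2)] The number of reversals in the word of modalities along a branch of the formula stays bounded, however often fixpoints are unfolded.
\item[(F3)] No starred subtrail contains both a modality and its converse.
\end{enumerate}

\section{Satisfiability Algorithm}\label{sec:algo}

Fix a closed cycle-free formula $\phi$. Let
\[
\gamma_i=\dia{\alpha_i}_{\#_i k_i}\psi_i\qquad(1\le i\le h)
\]
be the occurrences of counting formulas in $\phi$, tagged with their indices so that they are distinct. Let $w_i$ be the word of modalities on the branch from the top of $\phi$ down to $\gamma_i$.

\subsection{Overview}

Only Boolean connectives and modalities stand above $\gamma_i$. Evaluating $\phi$ at a node $u$ therefore consults $\gamma_i$ at the node $uw_i$, if it exists, and nowhere else. So we may guess a single truth value $b_i$ for $\gamma_i$. To verify the guess, we mark $u$, propagate the mark along $w_i$ and $\alpha_i$, and count the nodes where it arrives and $\psi_i$ holds. We express all of this by conditions on neighbouring nodes. The algorithm then searches bottom-up for a tree that meets them.

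\subsection{Preliminaries}

\paragraph{The graph of the formula}
As in \cite{BGLS10}, a trail followed by a formula $\chi$ is turned into a formula:
\begin{align*}
\nav(m;\chi)&=\dia{m}\chi, &
\nav(\beta|\beta';\chi)&=\nav(\beta;\chi)\vee\nav(\beta';\chi),\\
\nav(\alpha,\alpha';\chi)&=\nav(\alpha;\nav(\alpha';\chi)), &
\nav(\beta^\star;\chi)&=\mu x.\,\chi\vee\nav(\beta;x).
\end{align*}
Let $\top_i$ be a copy of the literal $\top$ tagged with $i$. It will signal the end of $\alpha_i$. The vertices of the graph $G$ are the closed formulas reachable from $\phi$ by the following edges, whose labels lie in $M\cup\{\epsilon\}$:
\begin{gather*}
\theta_1\wedge\theta_2\xrightarrow{\epsilon}\theta_j,\qquad
\theta_1\vee\theta_2\xrightarrow{\epsilon}\theta_j\quad(j=1,2),\qquad
\dia{m}\theta\xrightarrow{m}\theta,\\
\mu x.\psi\xrightarrow{\epsilon}\psi[\mu x.\psi/x],\qquad
\gamma_i\xrightarrow{\epsilon}\psi_i,\qquad
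\gamma_i\xrightarrow{\epsilon}\nav(\alpha_i;\top_i).
\end{gather*}
A walk in $G$ \emph{reads} the concatenation of its labels.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(a)] $G$ has $O(|\phi|)$ vertices.
\item[(b)] The walks from $\phi$ to $\top_i$ read exactly the words $w_i\rho$ with $\rho\in\alpha_i$.
\item[(c)] An infinite walk reads infinitely many modalities and finitely many reversals.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider trails first. For star-free $\beta$, induction on $\beta$ shows that all maximal walks from $\nav(\beta;\chi)$ reach $\chi$, that they read on the way exactly the words of $\beta$, and that together they meet at most $|\beta|$ vertices before $\chi$. The only successor of $\xi=\nav(\beta^\star;\chi)$ is $\chi\vee\nav(\beta;\xi)$. So a maximal walk from $\xi$ reads arbitrary words of $\beta$, returning to $\xi$ after each, and either does so forever or leaves for $\chi$. Consequently $O(|\alpha_i|)$ vertices are reachable from $\nav(\alpha_i;\top_i)$, and the walks from there to $\top_i$ read exactly the words of $\alpha_i$. An infinite walk from there eventually reads only words of one starred subtrail, so it satisfies (c) by (F3).

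Every other vertex is a subformula occurrence of $\phi$, closed by substituting for its variables the fixpoints that bind them. This gives (a). Since $\gamma_i$ lies under no fixpoint and no counting operator, there is just one walk from $\phi$ to $\gamma_i$, and it reads $w_i$. Every walk from $\phi$ to $\top_i$ continues from there to $\nav(\alpha_i;\top_i)$, which gives (b). Finally, an infinite walk that enters no trail eventually follows a branch of the unfoldings of a counting-free subformula. It unfolds some variable infinitely often, so it reads infinitely many modalities by (F1). It reads finitely many reversals by (F2).
\end{proof}

For a tree $T$, let $G\times T$ be the graph on the pairs $(\theta,v)$, with $\theta$ a vertex of $G$ and $v$ a node of $T$, that has an edge $(\theta,v)\to(\theta',va)$ whenever $\theta\xrightarrow{a}\theta'$ and $va$ exists.

\begin{lemma}\label{lem:acyclic}
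$G\times T$ is acyclic.
\end{lemma}

\begin{proof}
A cycle would give an infinite walk. By Lemma~\ref{lem:graph}(c), this walk makes infinitely many moves in $T$, and from some point on it never undoes its previous move. Such a walk in a tree never returns to a node that it has left, but $T$ is finite.
\end{proof}

\paragraph{The local conditions}
Let $T$ be a tree, let $b\in\{0,1\}^h$, and put $k_0=1$. We identify bits with truth values. Each node $v$ has the following unknowns: a bit $s(v)$ (``start here''), bits $t(\theta,v)$ (``true'') and $r(\theta,v)$ (``reached'') for each vertex $\theta$ of $G$, and counters $c_i(v)\in\{0,\dots,k_i+1\}$ for $0\le i\le h$. Abbreviate
\[
z_0(v)=s(v),\qquad z_i(v)=r(\top_i,v)\wedge t(\psi_i,v)\quad(1\le i\le h).
\]
A \emph{$b$-solution} on $T$ is an assignment of the unknowns that satisfies the five conditions below at each node $v$, for all $\theta$ and $i$. Here $q$ ranges over the vertices of $G\times T$. Empty disjunctions and the counters of missing children are $0$.
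\begin{align}
t(\theta,v)&=
\begin{cases}
\text{the truth value of $\theta$ at $v$} & \text{if $\theta$ is a literal},\\
b_i & \text{if }\theta=\gamma_i,\\
\bigwedge_{(\theta,v)\to q}t(q) & \text{if $\theta$ is a conjunction},\\
\bigvee_{(\theta,v)\to q}t(q) & \text{otherwise};
\end{cases}\tag{T}\\
r(\theta,v)&=\bigl(\theta=\phi\text{ and }s(v)\bigr)\vee\textstyle\bigvee_{q\to(\theta,v)}r(q);\tag{R}\\
c_i(v)&=\min\bigl(k_i+1,\;z_i(v)+c_i(v\fc)+c_i(v\ns)\bigr);\tag{C}\\
s(v)&\le t(\phi,v);\tag{S}
\end{align}
and, if $v$ is the root,
\begin{equation}
c_0(v)=1,\qquad\qquad b_i=1\iff c_i(v)\cmp k_i\quad(1\le i\le h).\tag{B}
\end{equation}

\begin{lemma}\label{lem:solution}
$\phi$ holds at some node of $T$ if and only if $T$ has a $b$-solution for some $b$.
\end{lemma}

\begin{proof}
Condition (C) determines the counters from the bits, and gives $c_i$ the value $\min(k_i+1,\sum_v z_i(v))$ at the root. So the first part of (B) says that $s$ marks exactly one node. Fix such a node $u$. We show that the remaining conditions can be met, for some $b$, exactly when $u\models\phi$.

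Take any $b$. By Lemma~\ref{lem:acyclic}, induction against the edges of $G\times T$ shows that (T) has at most one solution, and induction along the edges shows the same for (R). We can name both solutions. Let $\theta^b$ be $\theta$ with each $\gamma_i$ replaced by $\top$ if $b_i=1$ and by $\neg\top$ otherwise. Then
\begin{align*}
t(\theta,v)=1&\iff v\models\theta^b,\\
r(\theta,v)=1&\iff(\theta,v)\text{ is reachable from }(\phi,u).
\end{align*}
Indeed, the first line satisfies (T) because a fixpoint is equivalent to its unfolding, and the second plainly satisfies (R). Since $\psi_i^b=\psi_i$, Lemma~\ref{lem:graph}(b) gives, for $i\ge1$,
\[
\sum_v z_i(v)=N_i:=\bigl|\{uw_i\rho:\rho\in\alpha_i,\ uw_i\rho\text{ exists},\ uw_i\rho\models\psi_i\}\bigr| ,
\]
which does not depend on $b$.

Truncation at $k_i+1$ does not affect a comparison with $k_i$. Hence (B) holds for exactly one $b$, the one with $b_i=1$ iff $N_i\cmp k_i$. This $b_i$ is the truth value of $\gamma_i$ at $uw_i$ whenever that node exists, and the evaluation of $\phi$ at $u$ consults $\gamma_i$ nowhere else. For this $b$ we thus have $u\models\phi^b$ iff $u\models\phi$. So the last condition, (S), holds iff $u\models\phi$.
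\end{proof}

For example, take $\phi=p_1\wedge\dia{\fc}\dia{\ns^\star}_{>2}\,p_2$ from \cite{BGLS10}, and the tree with a root $u$ labelled $p_1$ and three more nodes $u\fc$, $u\fc\ns$, $u\fc\ns\ns$ labelled $p_2$. If $s$ marks $u$, then $\top_1$ is reached at these three nodes. Going up from the leaf, $c_1$ takes the values $1,2,3,3$. Condition (B) forces $b_1=1$, and then $t(\phi,u)=1$.

\subsection{The Algorithm}

The formula cannot distinguish between propositions that do not occur in it, so we use only one of them as a label. The \emph{record} of a node $v$ consists of its label, the bit $s(v)$, the counters $c_i(v)$, and the bits $r(\dia{m}\theta,v)$ and $t(\theta,v)$ for each vertex $\dia{m}\theta$ of $G$. By inspection, the conditions at $v$ involve only the label and unknowns of $v$, which of its neighbours exist, and the records of those neighbours.

A \emph{tile} is a partial map $\tau$ from $M\cup\{\epsilon\}$ to possible values of a record, defined at $\epsilon$ and on at most one backward modality. It describes a node $v$ such that $va$ exists iff $\tau(a)$ is defined, and then has record $\tau(a)$. It is a \emph{root tile} if it is defined on no backward modality. It is \emph{$b$-legal} if the unknowns of $v$ outside its record can be chosen so that all conditions at $v$ hold. For a forward modality $m$, a tile $\sigma$ \emph{fits $\tau$ along $m$} if $\sigma(\epsilon)=\tau(m)$ and $\sigma(\overline m)=\tau(\epsilon)$.

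\medskip
\noindent\textbf{Algorithm.} For each $b\in\{0,1\}^h$, do the following.
\begin{enumerate}
\item Set $S=\emptyset$.
\item As long as possible, add to $S$ a new $b$-legal tile $\tau$ such that, for each forward $m$ on which $\tau$ is defined, some tile of $S$ fits $\tau$ along $m$.
\item If $S$ contains a root tile, accept.
\end{enumerate}
If no $b$ leads to acceptance, reject. The algorithm terminates because there are finitely many tiles.

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
If the algorithm accepts, then $\phi$ is satisfiable.
\end{theorem}

\begin{proof}
Build a tree with a tile $\tau_v\in S$ at each node $v$, starting from the root tile. For each forward $m$ on which $\tau_v$ is defined, create the child $vm$ and give it a tile that fits $\tau_v$ along $m$ and entered $S$ earlier. The tree is finite, since the time of entry decreases along each branch. The tile of $vm$ is defined on $\overline m$, hence not on the other backward modality. So for every node $v$ and every $m\in M$, the record $\tau_v(m)$ is defined iff $vm$ exists, and then it equals $\tau_{vm}(\epsilon)$. The labels and values that witness the legality of the tiles therefore form a $b$-solution, and Lemma~\ref{lem:solution} applies.
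\end{proof}

\subsection{Completeness}

\begin{theorem}[Completeness]\label{thm:complete}
If $\phi$ is satisfiable, then the algorithm accepts.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:solution}, some tree has a $b$-solution. For each node $v$, let $\tau_v(a)$ be the record of $va$. The tile $\tau_v$ is $b$-legal, and the tile of each child $vm$ fits it along $m$. By induction on the height of $v$, every $\tau_v$ enters $S$ in the run for $b$. The tile of the root is a root tile.
\end{proof}

\subsection{Complexity}

Let the \emph{lean size} $n$ be the number of vertices $\dia{m}\theta$ of $G$, plus the number of propositions in $\phi$, plus $h$.\footnote{This is at most twice the size of the lean of \cite{BGLS10}, so our bound holds for that lean too. That lean has an element for each proposition and for each $\gamma_i$. The counting-free vertices $\dia{m}\theta$ map injectively into it, by replacing $\top_i$ with the formula that \cite{BGLS10} puts at the end of $\alpha_i$. So do the other vertices $\dia{m}\theta$, by replacing each $\gamma_i$ with its navigation formula. For the latter we follow the worked example of \cite[Section~4.3]{BGLS10}, in which a modality above a counting formula contributes to the lean.} Let $K=\prod_{i=1}^h(k_i+2)$.

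\begin{theorem}\label{thm:main}
Satisfiability of a closed cycle-free formula $\phi$ of the counting tree logic is decidable in time $(2^n\cdot K\cdot|\phi|)^{O(1)}$. In particular, it is decidable in time $2^{O(|\phi|)}$ with constants in binary.
\end{theorem}

\begin{proof}
The algorithm is correct by Theorems~\ref{thm:sound} and~\ref{thm:complete}. When common subterms are shared, the vertices of $G$ have polynomial size and can be compared in polynomial time, so $G$ is built in polynomial time.

Legality of a tile is also tested in polynomial time. The $\epsilon$-edges of $G$ form an acyclic graph, by Lemma~\ref{lem:acyclic} for a one-node tree. Given the tile, (T) and (R) therefore yield the bits $t(\theta,v)$ and $r(\theta,v)$ one after another. It remains to compare them with $\tau(\epsilon)$ and to check (C), (S) and (B).

There are at most $6\cdot4^nK$ records, hence at most $Q=(1+6\cdot4^nK)^5$ tiles. For each of the $2^h\le2^n$ vectors $b$, at most $Q$ tiles are added, and each is found by examining $O(Q^2)$ pairs of tiles. This proves the first bound. For the second, $n=O(|\phi|)$ by Lemma~\ref{lem:graph}(a). Moreover $k+2\le4^{j}$ when $k$ is written with $j\ge1$ bits, so $K\le4^{|\phi|}$.
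\end{proof}

This completes the proof of the main result. If the constants are bounded by a fixed number, then $K=2^{O(n)}$, and the time is $2^{O(n)}$ up to a polynomial in the length of the input. The next statement, which is not used above, explains why the constants must enter the bound in general. It relies on the following result of Knop, Pilipczuk and Wrochna \cite[Theorem~1]{KPW}. Under the Exponential Time Hypothesis (ETH), no algorithm decides in time $2^{o(d\log d)}$ whether $A\mathbf x=\mathbf y$ has a solution $\mathbf x\in\mathbb N^\ell$, given $A\in\{0,1\}^{d\times\ell}$ and $\mathbf y\in\mathbb N^d$ with $\ell$ and all $y_i$ in $O(d\log d)$.

\begin{proposition}\label{prop:eth}
Under ETH, satisfiability is not decidable in time $(2^n\cdot(k+2)\cdot|\phi|)^{O(1)}$, where $k$ is the largest constant in $\phi$.
\end{proposition}

\begin{proof}
Given $A$ and $\mathbf y$, take two propositions $p_0,p_1$, write $\dia{\fc}^i$ for $i$ copies of $\dia{\fc}$, and put
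\begin{align*}
\chi&=\bigvee_{j=1}^{\ell}\ \bigwedge_{i=1}^{d}\dia{\fc}^i p_{A_{ij}},\\
\phi&=\bigl(\mu x.\,\neg\dia{\ns}\top\vee\dia{\ns}(\chi\wedge x)\bigr)\wedge
\bigwedge_{i=1}^{d}\dia{\ns^\star,\ns}_{=y_i}\dia{\fc}^i p_1 .
\end{align*}
Here ``$=y$'' abbreviates the conjunction of ``$\le y$'' and, if $y>0$, of ``$>y-1$''. The formula says that each later sibling of the current node spells a column of $A$ on the $\fc$-chain below it, and that these columns add up to $\mathbf y$. It is satisfiable iff $A\mathbf x=\mathbf y$ has a solution.

The formula is cycle-free and has size polynomial in $d$. The modal vertices of $G$ are among the $2d$ formulas $\dia{\fc}^ip_0$ and $\dia{\fc}^ip_1$, apart from one for the fixpoint and two for each of the at most $2d$ trails. Hence $n=O(d)$. The lean of \cite{BGLS10}, which also accounts for the negations of the counted formulas, has size $O(d)$ as well. Since $k=O(d\log d)$, the supposed algorithm would run in time $2^{O(d)}$.
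\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Counting over trees}
The logic, the translation $\nav$ and the statement of the exponential bound come from \cite{BGLS10}. The closest later work is by B\'arcenas and Lavalle \cite{BL14}, who give an exponential tableau algorithm for a tree logic with global counting and binary constants. Two ideas that we use appear there: bounded counters carried by the nodes, and counting along a path by marking its origin and then counting globally. They translate paths into converse formulas, encode the counters in formulas, and take the coincidence of least and greatest fixpoints from \cite{GLS07}. Our simplification is to treat truth and reachability as two readings of the same acyclic graph, with the counters kept as plain integers. Fixpoints, trails and both kinds of comparison are then handled together in Lemma~\ref{lem:solution}, which serves for both soundness and completeness.

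\paragraph{Fixpoint logics without counting}
The graph $G$ is a Fischer--Ladner closure \cite{FL79,Koz83}. Cycle-freeness and the bottom-up $2^{O(n)}$ procedure for counting-free formulas are due to Genev\`es, Laya\"ida and Schmitt \cite{GLS07}. Lemma~\ref{lem:acyclic} is the observation behind their collapse of fixpoints, stated for the product graph. Calvanese, De Giacomo, Lenzerini and Vardi \cite{CDLV} obtain an \textsc{ExpTime} bound for an alternation-free fixpoint language that need not be cycle-free. They go through two-way alternating automata, whose runs may be infinite even on a finite tree. Lemma~\ref{lem:acyclic} is what lets us avoid that machinery.

\paragraph{Attribute grammars and automata}
That non-circular local equations on a tree have a unique solution is the principle of Knuth's attribute grammars \cite{Knu68}. Neven and Van den Bussche \cite{NV02} studied Boolean attribute grammars as a query language for documents. Expressing regular path queries as reachability in a product graph is standard. Step~2 of the algorithm is the classical emptiness test for tree automata \cite{TW68}.

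\section{Conclusion}\label{sec:conclusion}

We have reproved that the counting tree logic is decidable in time $2^{O(|\phi|)}$ with binary constants. Each of its two main restrictions has one role in the proof. Cycle-freeness makes the product of the formula with a tree acyclic, so local equations determine truth and reachability. The absence of counting under fixpoints and under counting means that each counting formula is consulted at one node at most, so one counter is enough for it. The counters contribute the factor $K$ to the running time, and under ETH this factor cannot be replaced by the largest constant.

\end{document}
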